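\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\quad}

\title{Portmanteau tests with many lags for VAR models with time-varying variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\em Abstract:} We study residual portmanteau tests for a stable Vector AutoRegressive (VAR) model whose innovation variance is an unknown deterministic function of time. Weighted chi-square limits are known for a fixed number $m$ of lags, both for Ordinary Least Squares (OLS) residuals and for Adaptive Least Squares (ALS) residuals, which are standardized by a kernel estimate of the volatility. We show that, once the diagonal terms are removed from the Ljung-Box statistics, the weighted chi-square approximation holds uniformly over $m=o(T)$, where $T$ is the sample size. The resulting tests have the correct asymptotic level over this whole range, which cannot be enlarged. We also give a necessary and sufficient condition for the approximation to hold without recentring. With a variance break it fails at $m\asymp T^{2/3}$ for OLS, and it can fail at $m\asymp b^{-2}$ for ALS with bandwidth $b$. The recentred tests need $2+\delta$ moments, no mixing condition and no smoothness of the volatility, and the bandwidth may be chosen from the data.

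\bigskip\noindent{\em Keywords:} VAR model; Unconditional heteroscedasticity; Adaptive estimation; Increasing number of lags; Portmanteau tests.

\section{Introduction}

A fitted vector autoregression is most often validated with the statistics of Box and Pierce (1970) and Ljung and Box (1978), in the multivariate forms of Chitturi (1974) and Hosking (1980). Their usual critical values presuppose a constant innovation variance, which many macroeconomic series do not have (Sensier and van Dijk (2004)). We therefore work with the $d$-dimensional model
\begin{equation}\label{VAR}
X_t=A_1X_{t-1}+\dots+A_pX_{t-p}+u_t,\qquad u_t=H_t\eps_t,\qquad t=1,\dots,T,
\end{equation}
where $p\ge0$, $\det(I_d-\sum_iA_iz^i)\neq0$ for $|z|\le1$, and the matrices $H_t$ are deterministic and unknown.

Patilea and Ra\"issi (2013), hereafter PR, found the null distribution of portmanteau statistics in this model. Their Theorem 4.1 treats OLS residuals. Their Theorem 5.1 treats ALS residuals, built on the adaptive estimators of Xu and Phillips (2008) and Patilea and Ra\"issi (2012). In both cases the limit is a weighted sum of chi-squares and the number $m$ of lags is fixed. The volatility is piecewise Lipschitz, and the innovations are mixing, with more than four moments for OLS and eight for ALS.

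Later tests for heteroscedastic series include the squared-residual tests of Patilea and Ra\"issi (2014), the sign-based adaptive test of Zhu (2019), and the studentized tests of Dalla, Giraitis and Phillips (2022) and Giraitis, Li and Phillips (2024). The last three allow conditional heteroscedasticity, which PR and the present paper exclude. All of them keep $m$ fixed, and so cannot detect correlation beyond a preset lag. For stationary series, $m\to\infty$ has been treated by Hong (1996), Duchesne and Roy (2004), Shao (2011) and Xiao and Wu (2014). We know of no such result for residuals standardized by a kernel estimate of a time-varying variance.

This paper extends both theorems of PR in three ways.
\begin{enumerate}
\item[(a)] After a recentring, the approximation of PR holds uniformly over $m=o(T)$, and so does the level of the test (Theorem \ref{th1}). It fails when $m$ is proportional to $T$ (Proposition \ref{sharp}).
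\item[(b)] For the original statistics we identify the drift that appears as $m$ grows. This gives a necessary and sufficient condition for their validity (Theorem \ref{th2}). Under a variance break, the adaptive test can reject a correct model with probability tending to one (Example \ref{ex}).
\item[(c)] The results in (a), and the fixed-$m$ limits, need only $2+\delta$ moments and a measurable volatility function, without mixing.
\end{enumerate}
Centring a many-lag statistic by its own diagonal terms is a known device; see for instance Hong and Lee (2005). The difficulty here lies in the volatility estimate. It depends on past and future innovations, so the ALS residuals are not martingale differences. Moreover its error, accumulated over the lags, need not vanish in the vector of autocovariances. We write the estimate as an inner product between one random vector and non-random vectors indexed by time. A single Cauchy-Schwarz inequality then reduces every sum we meet to one with non-random weights. The construction follows the classical Wiener-L\'evy argument that analytic functions preserve absolutely convergent Fourier series. A Fourier condition on the kernel already appears in PR, whose results are uniform in the bandwidth.

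Section \ref{S2} gives the assumptions and the estimators. Section \ref{S3} studies the residual autocovariances. The recentred tests are in Section \ref{S4} and the original ones in Section \ref{S5}. Section \ref{S6} concludes, and the Appendix contains the proofs.

\section{Assumptions and estimators}\label{S2}

We write $|\cdot|$ for Euclidean, Frobenius and Hilbert norms, $\|x\|_s=(E|x|^s)^{1/s}$, and $\Rightarrow$ for weak convergence. The Kolmogorov distance between the laws of two variables is $d_K$. Integrals without limits are over $r\in(0,1]$.

Set $X_t=0$ for $t\le0$, $A=(A_1,\dots,A_p)$ and $\tilde X_{t-1}=(X_{t-1}',\dots,X_{t-p}')'$. Let $F$ be the companion matrix of $A$ and $J=(I_d,0,\dots,0)'$. Then $|F^j|\le C\rho^j$ for some $\rho<1$, and
\begin{equation}\label{MA}
\tilde X_{t-1}=\sum_{j=1}^{t-1}F^{j-1}JH_{t-j}\eps_{t-j}.
\end{equation}

\noindent{\bf Assumption B1:} (i) $H_t=\Sigma_t^{1/2}$, where the positive definite matrices $\Sigma_t$ may depend on $T$ and are uniformly bounded. There is a measurable function $\Sigma(\cdot)$ with positive definite values such that $\int|\Sigma_{\lceil Tr\rceil}-\Sigma(r)|dr\to0$.

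(ii) $(\eps_t)$ is adapted to a filtration $(\mathcal F_t)$, with $E(\eps_t|\mathcal F_{t-1})=0$, $E(\eps_t\eps_t'|\mathcal F_{t-1})=I_d$ and $\sup_t\|\eps_t\|_q<\infty$ for some $q\in(2,4]$.

\medskip
We put $\theta=1-2/q\in(0,1/2]$ throughout. Let $\hat u_t$ be the OLS residuals. For a kernel $K$ and a bandwidth $b$, let $w_{ti}(b)$, $1\le i\le T$, be the weights proportional to $K((t-i)/(Tb))\mathbf 1_{\{i\ne t\}}$ that sum to one. Given bandwidths $b_{kl}=b_{lk}$, define $\check\Sigma_t^0$ and its target $\bar\Sigma_t$ by
\[
(\check\Sigma^0_t)_{kl}=\sum_iw_{ti}(b_{kl})\hat u_{ki}\hat u_{li},\qquad
(\bar\Sigma_t)_{kl}=\sum_iw_{ti}(b_{kl})(\Sigma_i)_{kl},
\]
and put $\check\Sigma_t=\{(\check\Sigma_t^0)^2+\nu_TI_d\}^{1/2}$. The ALS estimator $\hat A$ minimizes $\sum_t|\check\Sigma_t^{-1/2}(X_t-A\tilde X_{t-1})|^2$ over $A$. The ALS residuals are $\check\eps_t=\check\Sigma_t^{-1/2}(X_t-\hat A\tilde X_{t-1})$. These are the definitions of PR. The next assumption concerns ALS only.

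\medskip
\noindent{\bf Assumption B2:} (i) $K$ is a continuous density, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Put $\ell_T=1$ if $K$ is absolutely continuous with a derivative of bounded variation, and $\ell_T=\log T$ otherwise.

(ii) The bandwidths are any functions of the data with values in $\mathcal B_T=[b_T,c_0b_T]$, where $c_0>1$, $b_T\to0$ and $T^\theta b_T/\ell_T\to\infty$. The non-random sequence $\nu_T\ge0$ is $O(T^{-1/2})$.

(iii) The eigenvalues of $\Sigma_t$ are bounded away from zero. If the $b_{kl}$ are not all equal, the same holds for $\bar\Sigma_t$, for large $T$ and all choices of $b_{kl}\in\mathcal B_T$.

\medskip
With a common bandwidth, the assumptions of PR imply B1 and B2 with $q=4$. With unequal bandwidths, the second part of B2(iii) is an addition to their assumptions. It is automatic if $\Sigma_t$ is diagonal, or if $\Sigma_t=\Sigma(t/T)$ with $\Sigma(\cdot)$ uniformly continuous. We add it because, near a break, smoothing the entries differently can make $\bar\Sigma_t$ singular.

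\section{Residual autocovariances at many lags}\label{S3}

We treat three kinds of standardized residuals together:
\[
\text{OLS: } z_t=\hat\Gamma_0^{-1/2}\hat u_t,\qquad
\text{ALS-a: } z_t=\hat\Gamma_0^{-1/2}\check\eps_t,\qquad
\text{ALS-b: } z_t=\check\eps_t.
\]
Here $\hat\Gamma_0$ is $T^{-1}\sum\hat u_t\hat u_t'$ for OLS and $T^{-1}\sum\check\eps_t\check\eps_t'$ for ALS. For sequences $x,y$ in $\mathbb R^d$, let $\gamma_h(x,y)=(T-h)^{-1/2}\sum_{t>h}x_ty_{t-h}'$ and
\[
Q_m(x)=\sum_{h=1}^m|\gamma_h(x,x)|^2,\qquad
S_m(x)=\sum_{h=1}^m\frac1{T-h}\sum_{t>h}|x_t|^2|x_{t-h}|^2,
\]
and put $Q_m^*(x)=Q_m(x)-S_m(x)$. We omit the argument when it is $z$. In the three cases $Q_m$ is the Ljung-Box statistic $\tilde Q_m^{OLS}$, $\tilde Q_{a,m}^{ALS}$ or $\tilde Q_{b,m}^{ALS}$ of PR. The sum $S_m$ collects its diagonal terms, and $Q_m^*$ is the \emph{recentred statistic}.

Let $\Sigma_G=\int\Sigma$. Put $M(r)=\Sigma_G^{-1/2}$ for OLS and $M(r)=\Sigma(r)^{-1/2}$ for ALS. Let $V=M\Sigma M$ and $\Omega=\sum_{j\ge0}F^jJ\Sigma J'(F')^j$. The matrix $\Omega(r)$ is positive definite because $(J,FJ,\dots,F^{p-1}J)$ is invertible. We write $M_t,V_t,\Omega_t$ when $\Sigma(r)$ is replaced by $\Sigma_t$, with $\Sigma_G$ unchanged. Define
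\begin{gather*}
\Pi=\int V\otimes V,\qquad \Lambda=\int\Omega\otimes M^2,\qquad \Xi=\int\Omega\otimes MVM,\\
L(h)=\int M\Sigma J'(F')^{h-1}\otimes M,\qquad R(h)=\int M\Sigma J'(F')^{h-1}\otimes VM.
\end{gather*}
Stack the blocks $h=1,\dots,m$ vertically into $L_m$ and $R_m$, and set
\begin{equation}\label{Delta}
\Delta_m=I_m\otimes\Pi-R_m\Lambda^{-1}L_m'-L_m\Lambda^{-1}R_m'+L_m\Lambda^{-1}\Xi\Lambda^{-1}L_m'.
\end{equation}
If $p=0$, only the first term is present. For OLS this is the matrix $\Delta_m^{OLS}$ of PR. For ALS we have $V=I_d$, and (\ref{Delta}) reduces to their $\Sigma^{GLS}=I_{d^2m}-L_m\Lambda^{-1}L_m'$. Put $\sigma_m^2=2m\tr\Pi^2$, which equals $2d^2m$ for ALS.

From now on, \emph{the standing assumptions} are that model (\ref{VAR}) is correct, that B1 holds, and that B2 holds in the ALS cases.

\begin{prop}\label{p1} Under the standing assumptions:

(i) for fixed $m$, $\vc(\gamma_1(z,z),\dots,\gamma_m(z,z))\Rightarrow\mathcal N(0,\Delta_m)$;

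(ii) if $m\to\infty$ and $m=o(T)$, then $Q_m^*/\sigma_m\Rightarrow\mathcal N(0,1)$.
\end{prop}

The diagonal terms retain the smoothing bias. To describe this, let $\bar\Gamma=T^{-1}\sum\Sigma_t$ for OLS and $\bar\Gamma=T^{-1}\sum\bar\Sigma_t^{-1/2}\Sigma_t\bar\Sigma_t^{-1/2}$ for ALS. Let $\bar M_t$ be $\bar\Gamma^{-1/2}$, $\bar\Gamma^{-1/2}\bar\Sigma_t^{-1/2}$ or $\bar\Sigma_t^{-1/2}$ in the three cases. Define the \emph{drift}
\[
\mathfrak b_m=\sum_{h=1}^m\Big\{\frac1{T-h}\sum_{t>h}\bar v_t\bar v_{t-h}-\tr\Pi\Big\},\qquad \bar v_t=|\bar M_tH_t|^2.
\]
It is non-random if the bandwidths are.

\begin{prop}\label{p2} Under the standing assumptions, if $m=o(T)$,
\[
S_m=m\tr\Pi+\mathfrak b_m+O_p\big(mT^{-\theta}+m^{1-\theta}T^{-\theta^2}\big)+o_p(\sqrt m).
\]
For fixed $m$, $S_m\to m\tr\Pi$ in probability.
\end{prop}

\section{Recentred portmanteau tests}\label{S4}

Let $\mathcal U_m=\sum_{i=1}^{d^2m}\delta_iU_i^2$, where the $\delta_i$ are the eigenvalues of $\Delta_m$ and the $U_i$ are independent $\mathcal N(0,1)$ variables.

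The matrices $\Delta_m$ and $\Pi$ depend on $A$ and on two integrals. For OLS these are $\int\Sigma$ and $\int\Sigma\otimes\Sigma$, which we estimate by $\hat\Gamma_0$ and $T^{-1}\sum\hat u_{t-1}\hat u_{t-1}'\otimes\hat u_t\hat u_t'$. For ALS they are $\int\Sigma^a\otimes\Sigma^{-a}$ with $a=1/2$ and $a=1$, which we estimate by $T^{-1}\sum\check\Sigma_t^a\otimes\check\Sigma_t^{-a}$. Substituting these and the estimate of $A$ gives $\hat\Delta_m$, with eigenvalues $\hat\delta_i$, and $\hat\Pi$. Let $\hat c_{m,\alpha}$ be the $(1-\alpha)$-quantile, given the data, of $\sum_i\hat\delta_iU_i^2-m\tr\hat\Pi$.

\begin{thm}\label{th1} Under the standing assumptions, for every sequence $m_T=o(T)$ and every $\alpha\in(0,1)$,
\[
\max_{p<m\le m_T}d_K\big(Q_m^*,\ \mathcal U_m-m\tr\Pi\big)\to0,\qquad
\max_{p<m\le m_T}\big|P(Q_m^*>\hat c_{m,\alpha})-\alpha\big|\to0.
\]
\end{thm}

The same test is therefore valid whether $m$ is bounded or large, and no condition links $m$ to the bandwidth. For ALS it amounts to comparing $Q_m-S_m+d^2m$ with the critical values of PR. PR point out that the $\chi^2_{d^2(m-p)}$ law can be a poor approximation for multivariate ALS residuals. By Proposition \ref{p1}(ii), it is asymptotically correct for $Q_m-S_m+d^2m$ when $m\to\infty$, whatever the volatility.

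The range $m=o(T)$ cannot be enlarged.

\begin{prop}\label{sharp} Under the standing assumptions, let $p=0$ and $m/T\to c\in(0,1/2)$. In both ALS cases $Q_m^*/\sigma_m\Rightarrow\mathcal N(0,\varsigma^2)$, where
\[
\varsigma^2=1+\frac2{dc}\int_0^c\!\!\int_0^c\frac{1-x-y}{(1-x)(1-y)}\,dx\,dy>1.
\]
\end{prop}
Since $\mathcal U_m$ is then $\chi^2_{d^2m}$, the approximation of Theorem \ref{th1} fails.

\section{The range of validity of the original tests}\label{S5}

\begin{thm}\label{th2} Let the standing assumptions hold.

(i) For each fixed $m\ge1$, $Q_m\Rightarrow\mathcal U_m$.

(ii) Let $q\ge3$, $m\to\infty$ and $m=o(T^{2\theta})$, which means $m=o(T)$ if $q=4$. Then
\[
(Q_m-m\tr\Pi-\mathfrak b_m)/\sigma_m\Rightarrow\mathcal N(0,1).
\]
For OLS, and for ALS with non-random bandwidths, $d_K(Q_m,\mathcal U_m)\to0$ if and only if $\mathfrak b_m=o(\sqrt m)$.

(iii) Let $q\ge3$ and $\Sigma_t=\Sigma(t/T)$, with $\Sigma(\cdot)$ of bounded variation. For OLS, suppose that $m_T=o(T^{2/3})$. For ALS, suppose that $m_Tb_T^2\to0$ and $\int_{\mathbb R}|v|K(v)dv<\infty$. Then $\max_{p<m\le m_T}d_K(Q_m,\mathcal U_m)\to0$.
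\end{thm}

The Box-Pierce versions differ from $Q_m$ by at most $mQ_m/T$, so the theorem applies to them when $m=o(T^{2/3})$. Part (i) is thus the conclusion of Theorems 4.1 and 5.1 of PR, under B1 and B2. One break is enough to show that the rates in (iii) are sharp.

\begin{ex}\label{ex}
{\em Let $d=1$ and $q=4$. Put $g(v)=g_1$ for $v\le0$ and $g(v)=g_2$ for $v>0$, with $g_1\ne g_2$ both positive. Let $\Sigma_t=g(t-T/2)$.

For OLS, put $a=(g_2-g_1)/(g_1+g_2)$. Up to $O(1/T)$, $\bar v_t$ equals $1-a$ before the break and $1+a$ after it. Also $\Pi=1+a^2$. Hence $\sum_{t>h}\bar v_t\bar v_{t-h}=(T-h)\Pi-2a^2h+O(1)$. For $m\to\infty$ with $m=o(T)$,
\[
\mathfrak b_m\sim-a^2m^2/T.
\]
The approximation by $\mathcal U_m$ holds if and only if $m=o(T^{2/3})$.

For ALS-a, let $K$ vanish outside $[-1,1]$, and take $b=b_T$ and $m=o(Tb)$. Put $x=g/(K*g)-1$. This function is bounded, vanishes outside $[-1,1]$, is continuous except at $0$, and satisfies $x(0+)\ne0$. Let $I_k=\int_{-1}^1x^k$, so that $I_2>0$.

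The numbers $x_t=\Sigma_t/\bar\Sigma_t-1$ vanish for $|t-T/2|>Tb+1$, and they equal $x((t-T/2)/(Tb))+o(1)$ uniformly in $t$. Therefore $\bar\Gamma=1+bI_1+o(b)$ and, uniformly in $h\le m$,
\[
\frac1{T-h}\sum_{t>h}(1+x_t)(1+x_{t-h})=1+b(2I_1+I_2)+o(b).
\]
Dividing by $\bar\Gamma^2$ gives
\[
\mathfrak b_m\sim I_2\,mb.
\]
In this range the approximation holds if and only if $mb^2\to0$. If $mb^2\to\infty$, the test based on $\tilde Q_{a,m}^{ALS}$ and the quantiles of $\mathcal U_m$ rejects the correct model with probability tending to one. For $b\asymp T^{-1/5}$ this happens whenever $T^{2/5}\ll m\ll T^{4/5}$. The recentred test keeps its level.}
\end{ex}

\section{Conclusion}\label{S6}

With a time-varying variance, the diagonal terms of a portmanteau statistic limit the number of lags that can be used. Removing them makes the OLS and ALS tests valid for every $m=o(T)$, with the same weighted chi-square laws as for fixed $m$. Our results concern the asymptotic null distribution. We have not studied power or finite-sample accuracy, and we do not claim that the moment and bandwidth conditions are the weakest possible.

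\appendix
\section{Appendix: Proofs}

Constants $C$ do not depend on $T$, $m$ or the bandwidths. Sums run over the indices for which all dates lie in $\{1,\dots,T\}$, and $m\le T/2$. Put $\eta_t=\eps_t\eps_t'-I_d$ and $\omega_T(j)=T^{-1}\sum_t|\Sigma_t-\Sigma_{t-j}|$. By B1(i) and the continuity of translations in $L^1$,
\begin{equation}\label{shift}
\omega_T(j_T)\to0\quad\text{whenever } j_T=o(T).
\end{equation}

For martingale differences $\xi_t$ in a Hilbert space, the square function inequality (Burkholder (1988)) gives
\begin{equation}\label{B}
\Big\|\sum\xi_t\Big\|_s^s\le C_s\sum\|\xi_t\|_s^s\ \ (1<s\le2),\qquad
\Big\|\sum\xi_t\Big\|_s^2\le C_s\sum\|\xi_t\|_s^2\ \ (s\ge2).
\end{equation}
The constants do not depend on the space. By Doob's inequality, the same bounds hold for the maximum of the partial sums. In particular, sums of $\eta_t$ with bounded non-random coefficients have $L^{q/2}$ norm $O(T^{1-\theta})$.

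A \emph{multilinear monomial} is a product $\eps_{i_1t_1}\cdots\eps_{i_kt_k}$ with distinct dates. A \emph{multilinear form} of degree $k$ is a non-random linear combination of such products.

\begin{lem}\label{hyper}
(a) Let $\mathcal G$ be a $\sigma$-field, $Y,Z\ge0$, and $Z$ be $\mathcal G$-measurable. Suppose $E(Y|\mathcal G)\le C$ and $\|Y\|_r\le C$, with $r>1$. For $v>1$ and $s=rv/(r+v-1)>1$, we have $\|YZ\|_s\le C'\|Z\|_v$.

(b) Under B1(ii), distinct multilinear monomials are orthonormal. There is $q'\in(2,3]$ such that $\|\mathcal P\|_{q'}\le C\|\mathcal P\|_2$ for every multilinear form $\mathcal P$ of degree at most four.
\end{lem}

\pf{Lemma \ref{hyper}} (a) Let $\lambda=r/(r+v-1)$, so that $s=\lambda v=\lambda+(1-\lambda)r$. H\"older's inequality, used conditionally and then unconditionally, gives
\[
E(YZ)^s\le C^\lambda E\{Z^{\lambda v}E(Y^r|\mathcal G)^{1-\lambda}\}\le C^\lambda(EZ^v)^\lambda(EY^r)^{1-\lambda}.
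\]

(b) In a product of two monomials, condition on the past of the latest date. The expectation vanishes unless the same coordinate at that date occurs in both monomials, in which case it can be deleted from both. Repeating this proves orthonormality.

For degree one, the moment bound holds with exponent $q$ by (\ref{B}). Suppose it holds for degree $k-1$ with exponent $2v>2$. Write $\mathcal P=\sum_{t,i}\eps_{it}\mathcal P_{it}$, where $\mathcal P_{it}$ involves earlier dates only. Part (a), with $Y=\eps_{it}^2$, $Z=\mathcal P_{it}^2$ and $r=q/2$, gives $\|\eps_{it}\mathcal P_{it}\|_{2s}\le C\|\mathcal P_{it}\|_2$. Then (\ref{B}) gives $\|\mathcal P\|_{2s}^2\le C\sum\|\mathcal P_{it}\|_2^2=C\|\mathcal P\|_2^2$. \hfill$\square$

\subsection{Factorable arrays}

Call an array of real random variables $(x_t)_{t\le T}$ \emph{factorable} if, with probability tending to one,
\[
x_t=\langle c,\phi_t\rangle\quad\text{for all }t\le T.
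\]
Here $c$ and $\phi_t$ lie in a real Hilbert space that may depend on $T$. The vector $c$ is random with $|c|=O_p(1)$. The $\phi_t$ are \emph{non-random} with $\max_t|\phi_t|=O(1)$. A factorable array is
\begin{itemize}
\item \emph{negligible} if the representation can be chosen with $T^{-1}\sum|\phi_t|^2\to0$;
\item \emph{self-averaging} if $T^{-1}\sum x_tx_t^*=O_p(T^{-\theta})$ for every factorable array $x^*$.
\end{itemize}
For matrices these terms apply to each entry.

Direct sums and tensor products show that sums and products of factorable arrays are factorable. Each of the two subclasses is closed under sums and under multiplication by a factorable array. Bounded non-random arrays are factorable. So are arrays that are constant in $t$ and $O_p(1)$, and bounded non-random averages of shifts of a factorable array. If $|c|=o_p(1)$, rescaling shows that the array is negligible. A factorable array satisfies $\max_t|x_t|=O_p(1)$, and a negligible one satisfies $T^{-1}\sum x_t^2=o_p(1)$.

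Let $x^1,\dots,x^k$ be factorable. With probability tending to one, for \emph{all} families of random variables $Y_\iota$ and dates $t_j(\iota)$,
\begin{equation}\label{F}
\Big|\sum_\iota x^1_{t_1(\iota)}\cdots x^k_{t_k(\iota)}Y_\iota\Big|
\le|c^1|\cdots|c^k|\ \Big|\sum_\iota\phi^1_{t_1(\iota)}\otimes\dots\otimes\phi^k_{t_k(\iota)}\,Y_\iota\Big|.
\end{equation}
The last sum has non-random coefficients. The factor in front is $O_p(1)$ and is the same for every sum, so moment bounds for these sums can be added over the lags.

\begin{lem}\label{lln} Under B1, for a factorable array $x$, $T^{-1}\sum x_t\eta_t=O_p(T^{-\theta})$. For fixed $h,l\ge1$, we also have $T^{-1}\sum x_tY_t=o_p(1)$ when $Y_t$ is any of
\[
\eps_{t-h}\eps_{t-l}'-\mathbf 1_{\{h=l\}}I_d,\qquad
\eps_{t-h}\tilde X_{t-1}'-H_tJ'(F')^{h-1},\qquad
\tilde X_{t-1}\tilde X_{t-1}'-\Omega_t.
\]
\end{lem}

\pf{Lemma \ref{lln}} Take bounded non-random vectors $\Phi_t$ and any entry $Y_t$ of $\eps_{t-j}\eps_{t-l}'-\mathbf 1_{\{j=l\}}I_d$. Then $E|T^{-1}\sum\Phi_tY_t|\le CT^{-\theta}$, uniformly in $j,l\ge0$. This follows from (\ref{B}) if $j=l$ and from Lemma \ref{hyper}(b) otherwise. Apply (\ref{F}), expand $\tilde X_{t-1}$ by (\ref{MA}), and sum with geometric weights. Replacing $H_{t-j}$ by $H_t$ in the remaining terms costs $o_p(1)$ by (\ref{shift}). \hfill$\square$

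\begin{lem}\label{cos} Fix $d_0\ge1$. There are Hilbert space vectors $e(\tau)$, $\tau\in[0,1]^{d_0}$, with $\sup|e(\tau)|<\infty$ and the following property. Let $g$ be continuous on $[0,1]^{d_0}$. Suppose that $g$ and its mixed weak derivatives, of order at most one in each variable, are bounded by $G$. Then $g(\tau)=\langle e(\tau),\chi\rangle$ for a vector $\chi$ with $|\chi|\le CG^{3/4}(\sup|g|)^{1/4}$.
\end{lem}

\pf{Lemma \ref{cos}} Let $(e_k)$ be the orthonormal cosine basis, $g_k$ the coefficients of $g$, and $\pi_k=\prod_i(1+k_i^2)$. Integration by parts and Bessel's inequality give $\sum\pi_kg_k^2\le CG^2$. Take $e(\tau)=(\pi_k^{-3/8}e_k(\tau))_k$ and $\chi=(\pi_k^{3/8}g_k)_k$. We have $\sum\pi_k^{-3/4}<\infty$, and $|\chi|^2\le(\sum\pi_kg_k^2)^{3/4}(\sum g_k^2)^{1/4}$ by H\"older's inequality. The cosine series converges absolutely, so it equals $g$ everywhere. \hfill$\square$

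\medskip
Consequently, non-random functions $g_t$ with a common bound $G$, evaluated at a \emph{random} point $\tau$, form a factorable array. It is negligible if $T^{-1}\sum_t\sup|g_t|\to0$.

The next lemma is the key step. It does not require $\check\Sigma_t$ to be uniformly consistent, which would be impossible at a break. Let $\beta_T=T^{-1}\sum_t\sup|\bar\Sigma_t-\Sigma_t|$, the supremum being over the bandwidths.

\begin{lem}\label{key} Under B1 and B2, $\beta_T\to0$. For every real $a$, the array $\bar\Sigma_t^a$ is factorable, $\check\Sigma_t^a-\Sigma_t^a$ is negligible, and $\check\Sigma_t^a-\bar\Sigma_t^a$ is self-averaging.
\end{lem}

\pf{Lemma \ref{key}} \emph{Step 1: dependence on the bandwidth.} Let $N=Tb_T$, which tends to infinity. Put $k_j=N^{-1}K(j/(Tb))\mathbf 1_{\{j\ne0\}}$ for $j\in\mathbb Z$. Each $k_j$ is continuous and nondecreasing in $b\in\mathcal B_T$, and $\sum_jk_j\le c_0$.

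Replace $b$ by the parameter $\tau\in[0,1]$ obtained by rescaling $b/b_T+\sum_jk_j$ affinely. The $k_j$ are then Lipschitz in $\tau$, with $\sum_j|\dot k_j(\tau)|\le C$ almost everywhere. We have $w_{ti}=k_{t-i}/n_t$ with $n_t=\sum_{i=1}^Tk_{t-i}$. Since $K$ is bounded below near zero, $C^{-1}\le n_t\le C$.

So each entry of $\bar\Sigma_t$ is a uniformly Lipschitz function of one coordinate of $\tau\in[0,1]^{d_0}$, where $d_0$ is $1$ or $d(d+1)/2$. By B2(iii), the spectrum of $\bar\Sigma_t$ lies in a fixed compact interval of $(0,\infty)$. Lemma \ref{cos} therefore applies to $1/n_t$ and to smooth functions of $\bar\Sigma_t$. By monotonicity,
\begin{equation}\label{beta}
\beta_T\le C\sum_jk_j(1)\,\omega_T(j).
\end{equation}
For each $\delta>0$ we have $\sum_{|j|>\delta T}k_j(1)\to0$. Thus $\beta_T\to0$ by (\ref{shift}).

\emph{Step 2: the stochastic error $D_t=\check\Sigma_t^0-\bar\Sigma_t$.} By Lemma \ref{lln}, $T^{-1}\sum\tilde X_{t-1}\tilde X_{t-1}'$ has a positive definite limit. So the OLS estimator is $\sqrt T$-consistent and $\sum|\hat u_t-u_t|^2=O_p(1)$. It follows that
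\begin{equation}\label{res}
\sum_t|\hat u_t\hat u_t'-u_tu_t'|=O_p(T^{1/2}).
\end{equation}
Fix an entry $(k,l)$. Let $\zeta_t=(\hat u_t\hat u_t'-\Sigma_t)_{kl}$ and $\hat\zeta(\omega)=\sum_t\zeta_te^{\mathrm it\omega}$. For any non-random probability measure $\mu$ on $[-\pi,\pi]$, apply (\ref{B}) in $L^2(\mu)$ and use (\ref{res}). This gives
\begin{equation}\label{zeta}
|\hat\zeta|_{L^2(\mu)}=O_p(T^{1-\theta}).
\end{equation}

Next let $\hat k(\omega)=\sum_jk_je^{\mathrm ij\omega}$. Restoring the term $j=0$ changes $\hat k$ by $K(0)/N$. The first differences of the restored sequence have absolute sum at most $2K(0)/N$. If $\ell_T=1$, its second differences have absolute sum at most $C/N^2$. Summation by parts gives, for all $b\in\mathcal B_T$,
\[
|\hat k(\omega)|\le\mathcal E(\omega):=C\min\{1,(N|\omega|)^{-\kappa}\}+C/N,
\]
with $\kappa=2$ if $\ell_T=1$ and $\kappa=1$ otherwise. Thus $\mathcal I:=\int_{-\pi}^\pi\mathcal E\le C\ell_T/N$ and $\int_{-\pi}^\pi\mathcal E^2\le C/N$.

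Take $\mu(d\omega)=\mathcal E(\omega)d\omega/\mathcal I$. Fourier inversion gives
\[
n_t(D_t)_{kl}=\int_{-\pi}^\pi\frac{\mathcal I\,\hat k(\omega)\hat\zeta(\omega)}{2\pi\mathcal E(\omega)}\,e^{-\mathrm it\omega}\mu(d\omega).
\]
This is an inner product in $L^2(\mu)$, viewed as a real Hilbert space, with the non-random unit vector $e^{\mathrm it\omega}$. By (\ref{zeta}) and B2(ii), the other factor has norm $O_p(T^{1-\theta}\ell_T/N)=o_p(1)$. Multiplying by the factorable array $1/n_t$, we obtain
\begin{equation}\label{Drep}
(D_t)_{kl}=\langle c^{kl},\psi_t^{kl}\rangle,\qquad |c^{kl}|=o_p(1),\qquad|\psi_t^{kl}|\le1,
\end{equation}
with non-random $\psi_t^{kl}$. Parseval's identity and (\ref{zeta}), with $\mu$ now proportional to $\mathcal E^2$, also give
\begin{equation}\label{D2}
T^{-1}\sum_t|D_t|^2=O_p(T^{1-2\theta}/N)=o_p(T^{-\theta}).
\end{equation}

\emph{Step 3: negligibility.} The function $f(w)=(w^2+\nu_T)^{a/2}$ is holomorphic for $\mathrm{Re}\,w>0$. Take a fixed circle in this half-plane, centred on the real axis, that encloses the interval of Step 1. By (\ref{Drep}), $\max_t|D_t|=o_p(1)$. So, with probability tending to one, for all $t$,
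\begin{equation}\label{series}
\check\Sigma_t^a=f(\bar\Sigma_t)+\sum_{j\ge1}\frac1{2\pi\mathrm i}\oint f(w)\,\mathcal R_t(D_t\mathcal R_t)^j\,dw,\qquad\mathcal R_t=(wI_d-\bar\Sigma_t)^{-1}.
\end{equation}
The array $f(\bar\Sigma_t)-\Sigma_t^a$ is negligible by Lemma \ref{cos}, since $\beta_T+\nu_T\to0$.

An entry of the $j$th term of the series has the form
\[
\sum_\alpha g_\alpha(\bar\Sigma_t)\,(D_t)_{\alpha_1}\cdots(D_t)_{\alpha_j},
\]
where $\alpha$ runs over the $d^{2j}$ strings of $j$ index pairs. Each $g_\alpha$ is real and is a contour integral of a product of $j+1$ resolvent entries. Hence $g_\alpha$ and its derivatives up to order $d_0$ are bounded by $C^{j+1}$. Lemma \ref{cos} gives $g_\alpha(\bar\Sigma_t)=\langle e(\tau),\chi_{\alpha,t}\rangle$ with non-random $\chi_{\alpha,t}$ and $|\chi_{\alpha,t}|\le C_1^{j+1}$.

Choose non-random $\lambda_T\downarrow0$ such that $P(\max_{k,l}|c^{kl}|\le\lambda_T^2)\to1$. On this event, the entry of the whole series equals $\langle c,\phi_t\rangle$, where
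\begin{align*}
c&=\bigoplus_{j\ge1,\,\alpha}\lambda_T^{-j}\,e(\tau)\otimes c^{\alpha_1}\otimes\dots\otimes c^{\alpha_j},\\
\phi_t&=\bigoplus_{j\ge1,\,\alpha}\lambda_T^{j}\,\chi_{\alpha,t}\otimes\psi_t^{\alpha_1}\otimes\dots\otimes\psi_t^{\alpha_j}.
\end{align*}
We have $|c|^2\le C\sum_{j\ge1}(d\lambda_T)^{2j}\to0$ and $\max_t|\phi_t|^2\le C\sum_{j\ge1}(dC_1\lambda_T)^{2j}\to0$. So the series is negligible too.

\emph{Step 4: self-averaging.} By (\ref{series}), $\check\Sigma_t^a-\bar\Sigma_t^a$ is a linear expression in $D_t$ with factorable coefficients, plus a term bounded by $C(|D_t|^2+\nu_T)$. In view of (\ref{D2}), it suffices to show that $D_t$ is self-averaging.

Let $x^*$ be factorable and write $x_t^*/n_t=\langle c,\phi_t\rangle$. Then
\[
\sum_tx_t^*(D_t)_{kl}=\Big\langle c,\sum_i\Phi_i(\tau)\zeta_i\Big\rangle,\qquad\Phi_i(\tau)=\sum_tk_{t-i}(\tau)\phi_t,
\]
and $|\Phi_i|+|\dot\Phi_i|\le C$ by Step 1. By (\ref{res}), we may replace $\zeta_i$ by $\zeta_i^0=(u_iu_i'-\Sigma_i)_{kl}$ at a cost $O_p(T^{1/2})$. Finally, by (\ref{B}),
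\[
E\sup_\tau\Big|\sum_i\Phi_i(\tau)\zeta_i^0\Big|\le E\Big|\sum_i\Phi_i(0)\zeta_i^0\Big|+\int_0^1E\Big|\sum_i\dot\Phi_i(\tau)\zeta_i^0\Big|d\tau\le CT^{1-\theta}.\quad\square
\]

\subsection{The effect of estimation}

Let $\hat A$ be the OLS or the ALS estimator, as appropriate. Let $\check M_t$ be $\hat\Gamma_0^{-1/2}$, $\hat\Gamma_0^{-1/2}\check\Sigma_t^{-1/2}$ or $\check\Sigma_t^{-1/2}$ in the three cases. Then $z_t=y_t-e_t$, where
\[
y_t=W_t\eps_t,\qquad W_t=\check M_tH_t,\qquad e_t=\check M_t(\hat A-A)\tilde X_{t-1}.
\]
Put $Z_T=T^{-1/2}\sum\tilde X_{t-1}\otimes M_t^2u_t$, which is $O_p(1)$. The standing assumptions are in force in the rest of the Appendix.

\begin{lem}\label{est} We have $\sqrt T\vc(\hat A-A)=\Lambda^{-1}Z_T+o_p(1)$. The array $\check M_t-M_t$ is negligible and $\check M_t-\bar M_t$ is self-averaging.
\end{lem}

\pf{Lemma \ref{est}} Both estimators satisfy
\[
\sqrt T\vc(\hat A-A)=\Big(T^{-1}\sum\tilde X_{t-1}\tilde X_{t-1}'\otimes\Psi_t\Big)^{-1}T^{-1/2}\sum\tilde X_{t-1}\otimes\Psi_tu_t,
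\]
with $\Psi_t=\Sigma_G^{-1}$ for OLS and $\Psi_t=\check\Sigma_t^{-1}$ for ALS. By Lemma \ref{key}, $\Psi_t-M_t^2$ is negligible. So the matrix to be inverted tends to $\Lambda$, by Lemma \ref{lln}. Apply (\ref{F}) to the difference between the last sum and $Z_T$. The resulting martingale has second moment at most $CT^{-1}\sum|\phi_t|^2\to0$. This proves the first claim.

Let $\mathcal W_t=H_t$ for OLS and $\mathcal W_t=\check\Sigma_t^{-1/2}H_t$ for ALS. The residual $\hat u_t$ or $\check\eps_t$ differs from $\mathcal W_t\eps_t$ by terms whose sum of squares is $O_p(1)$. By Lemmas \ref{lln} and \ref{key},
\[
\hat\Gamma_0=T^{-1}\sum\mathcal W_t\mathcal W_t'+O_p(T^{-\theta})=\bar\Gamma+O_p(T^{-\theta}).
\]
Moreover $\bar\Gamma$ tends to $\Sigma_G$ for OLS and to $I_d$ for ALS. The other two claims now follow from Lemma \ref{key} and the closure rules. \hfill$\square$

\begin{lem}\label{plug} If $m=o(T)$, then
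\begin{gather}
\sum_{h\le m}\big|\vc\gamma_h(z,z)-\vc\gamma_h(y,y)+L(h)\Lambda^{-1}Z_T\big|^2=o_p(1),\label{plug1}\\
S_m(z)=S_m(y)+o_p(\sqrt m).\label{plug2}
\end{gather}
\end{lem}

\pf{Lemma \ref{plug}} By Lemma \ref{est}, $\sum|e_t|^2=O_p(1)$. Hence $\sum_h|\gamma_h(e,e)|^2=O_p(m/T)$.

In $\gamma_h(y,e)$ and $\gamma_h(e,y)$, expand $\tilde X$ by (\ref{MA}), with index $j$. Take out the entries of $\hat A-A$ and apply (\ref{F}). The $j$th term involves two distinct dates, except when $j=h$ in $\gamma_h(e,y)$. By Lemma \ref{hyper}(b), each term with distinct dates has $L^2$ norm at most $C\rho^j$. These terms therefore contribute $O_p(m|\hat A-A|^2)=o_p(1)$ to the sum of squares.

The exceptional term is
\[
(T-h)^{-1/2}\sum_t\check M_t(\hat A-A)F^{h-1}JH_{t-h}\eps_{t-h}\eps_{t-h}'W_{t-h}'.
\]
It is bounded by $\rho^hO_p(1)$, uniformly in $h$. For fixed $h$, Lemmas \ref{lln} and \ref{est} and (\ref{shift}) show that its vectorization is $L(h)\Lambda^{-1}Z_T+o_p(1)$. Since $|L(h)|\le C\rho^h$, this proves (\ref{plug1}).

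For (\ref{plug2}), note that $S_m(x)^{1/2}$ is the Euclidean norm of the array $(T-h)^{-1/2}x_t\otimes x_{t-h}$, indexed by $t$ and $h$. The squared distance between the arrays for $z$ and for $y$ is at most
\begin{equation}\label{dist}
\frac CT\sum_t|e_t|^2\Big\{\max_t\sum_{|s-t|\le m}|y_s|^2+\sum_s|e_s|^2\Big\}=O_p\Big(\frac{m+T^{1-\theta}}T\Big)=o_p(1).
\end{equation}
Here we used $\max_t|W_t|=O_p(1)$ and the maximal form of (\ref{B}) for $\sum\tr\eta_s$. Since $ES_m(\eps)=d^2m$, we have $S_m(y)=O_p(m)$, and (\ref{plug2}) follows. \hfill$\square$

\subsection{The off-diagonal terms}

For any sequence $x$,
\begin{equation}\label{off}
Q_m^*(x)=2\sum_{h\le m}\frac1{T-h}\sum_{k\ge1}\sum_{t>h+k}(x_t'x_{t-k})(x_{t-h}'x_{t-h-k}).
\end{equation}
Let $\mathcal P_T$ be the part of this sum with $k\ne h$, evaluated at $x_t=M_tu_t$. It is a multilinear form of degree four. The set of dates $\{t,t-k,t-h,t-h-k\}$ determines $t$ and the unordered pair $\{h,k\}$. So each set arises from at most two triples $(t,h,k)$.

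\begin{lem}\label{clt} Let $m\to\infty$ with $m\le T/2$.

(a) $Q_m^*(y)=\mathcal P_T+o_p(\sqrt m)$.

(b) If $E\mathcal P_T^2/m\to\sigma^2>0$, then $\mathcal P_T/\sqrt m\Rightarrow\mathcal N(0,\sigma^2)$.

(c) If $m=o(T)$, then $E\mathcal P_T^2/\sigma_m^2\to1$.
\end{lem}

\pf{Lemma \ref{clt}} (a) Consider first the terms with $k\ne h$. Write $W_t$ as $M_tH_t$ plus a negligible array. The difference from $\mathcal P_T$ is then a fixed number of sums with four factorable weights, at least one of which is negligible. A given date occurs in $O(Tm)$ triples. So after (\ref{F}), by orthonormality, each sum has second moment at most $CT^{-2}\,Tm\sum_t|\phi_t|^2=o(m)$.

After (\ref{F}), the terms with $k=h$ give a fixed number of sums
\[
T^{-1}\sum_{s,h}\Phi_{s,h}\,\eps_{i,s+h}\,(\eps_{js}\eps_{j's})\,\eps_{l,s-h},
\]
with bounded non-random vectors $\Phi_{s,h}$. Write $\eps_{js}\eps_{j's}=\mathbf 1_{\{j=j'\}}+\eta_s^{(1)}+\eta_s^{(2)}$. Here $\eta_s^{(1)}$ is the entry $(\eta_s)_{jj'}$, multiplied by $\mathbf 1_{\{|\eta_s|\le T^{1/4}\}}$ and then conditionally centred. Then $|\eta_s^{(1)}|\le2T^{1/4}$, $E(|\eta_s^{(2)}|\mid\mathcal F_{s-1})\le C$ and $\sup_sE|\eta_s^{(2)}|\to0$.

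The constant part is multilinear, with second moment $O(m/T)$. The terms containing $\eta^{(1)}$ are orthogonal, as one sees by conditioning on the past of the latest date and then of the middle date. Their sum has second moment $O(m/\sqrt T)$.

The last part is $T^{-1}\sum_s\eta_s^{(2)}Y_s$, with $Y_s=\sum_h\Phi_{s,h}\eps_{i,s+h}\eps_{l,s-h}$. We have $E(|Y_s|^2|\mathcal F_s)\le C\sum_{h\le m}\eps_{l,s-h}^2$, and this bound is $\mathcal F_{s-1}$-measurable. Hence $E|\eta_s^{(2)}||Y_s|^2\le Cm$. By the Cauchy-Schwarz inequality,
\[
E|\eta_s^{(2)}||Y_s|\le C\big(mE|\eta_s^{(2)}|\big)^{1/2}=o(\sqrt m),
\]
uniformly in $s$. This proves (a).

(b) We first pass to Gaussian variables by Lindeberg's method, as in the invariance principles of Rotar' (1979) and Nourdin, Peccati and Reinert (2010). Let $g_1,\dots,g_T$ be independent $\mathcal N(0,I_d)$ vectors, independent of $\mathcal F_T$. Each sequence $(\eps_1,\dots,\eps_t,g_{t+1},\dots,g_T)$ satisfies B1(ii), with uniform constants.

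For two consecutive such sequences, $\mathcal P_T/\sqrt m$ takes the values $a_t+\eps_t'\partial_t$ and $a_t+g_t'\partial_t$. Here $a_t$ and $\partial_t$ depend only on $\eps_s$, $s<t$, and on $g_s$, $s>t$. Given these variables, $\eps_t$ and $g_t$ have the same mean and variance. The forms $\eps_t'\partial_t$ and $g_t'\partial_t$ each contain $O(Tm)$ monomials, with coefficients $O(1/(T\sqrt m))$. By Lemma \ref{hyper}(b), their $L^{q'}$ norms are $O(T^{-1/2})$.

Let $\varphi$ be a bounded function with three bounded derivatives. Its second-order Taylor remainder at an increment $x$ is at most $C|x|^{q'}$. So the $T$ replacements together change $E\varphi(\mathcal P_T/\sqrt m)$ by $O(T^{1-q'/2})=o(1)$. The variance is unchanged, by orthonormality.

For Gaussian variables, $\mathcal P_T/\sqrt m$ is a fourth-order Wiener integral with a symmetric kernel $f$. The theorem of Nualart and Peccati (2005) states that such integrals are asymptotically $\mathcal N(0,\sigma^2)$ if their variances tend to $\sigma^2>0$ and the contractions $f\otimes_jf$, $j=1,2,3$, tend to zero in norm.

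View $f$ as a matrix $f_{[j]}$, with $j$ arguments indexing the rows and $4-j$ the columns. Then $|f\otimes_jf|\le\|f_{[j]}\|_{op}|f|$, and $|f|=O(1)$. The entries of $f$ are $O(1/(T\sqrt m))$. Any three of the linear forms $t$, $t-k$, $t-h$, $t-h-k$ in $(t,h,k)$ are independent. Fixing one, two or three arguments therefore leaves $O(Tm)$, $O(T)$ or $O(1)$ nonzero entries respectively. A squared operator norm is at most the product of the largest absolute row sum and the largest absolute column sum. Thus
\[
\|f_{[1]}\|_{op}^2=\|f_{[3]}\|_{op}^2\le C/T,\qquad\|f_{[2]}\|_{op}^2\le C/m,
\]
which proves (b).

(c) Let $Y_{t,h,k}$ be the product in (\ref{off}) at $x_t=M_tu_t$. For $k\ne h$,
\[
EY_{t,h,k}^2=\tr(V_tV_{t-k})\tr(V_{t-h}V_{t-h-k}).
\]
The only correlated pairs are $Y_{t,h,k}$ and $Y_{t,k,h}$. Hence
\begin{equation}\label{var}
\begin{split}
E\mathcal P_T^2={}&2\sum_{h\le m}\Big|\frac1{T-h}\sum_{t>h}V_t\otimes V_{t-h}\Big|^2+O(m/T)\\
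&+4\sum_{\substack{h,k\le m\\ h\ne k}}\ \sum_{t>h+k}\frac{EY_{t,h,k}Y_{t,k,h}}{(T-h)(T-k)}.
\end{split}
\end{equation}
The last sum is $O(m^2/T)=o(m)$. By (\ref{shift}), the averages in the first sum tend to $\Pi$, uniformly in $h\le m$. \hfill$\square$

\subsection{Proofs of the main results}

\pf{Proposition \ref{p1}} (i) The array $\check M_t-M_t$ is negligible. So (\ref{F}) and Lemma \ref{hyper}(b) give
\[
\vc\gamma_h(y,y)=T^{-1/2}\sum_tM_{t-h}u_{t-h}\otimes M_tu_t+o_p(1).
\]
These $m$ sums and $Z_T$ form a vector martingale. By Lemma \ref{lln} and (\ref{shift}), its conditional covariance matrix tends in probability to
\[
\begin{pmatrix}I_m\otimes\Pi&R_m\\R_m'&\Xi\end{pmatrix}.
\]
Its increments are multilinear forms with $L^2$ norms $O(T^{-1/2})$, so Lemma \ref{hyper}(b) gives Lyapunov's condition. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) and (\ref{plug1}) prove (i).

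(ii) By (\ref{F}) and Lemma \ref{hyper}(b), $Q_m(y)=O_p(m)$ and $\sum_{h\le m}\rho^h|\gamma_h(y,y)|=O_p(1)$. Expanding the squares with (\ref{plug1}) gives
\[
Q_m(z)=Q_m(y)+O_p(1)+o_p(\sqrt m).
\]
With (\ref{plug2}), this yields $Q_m^*(z)=Q_m^*(y)+o_p(\sqrt m)$. Now apply Lemma \ref{clt}. \hfill$\square$

\pf{Proposition \ref{p2}} By (\ref{plug2}) it suffices to study $S_m(y)$. Write $|y_t|^2=v_t+\xi_t$, with $v_t=|W_t|^2$ and $\xi_t=\tr(W_t'W_t\eta_t)$. By Lemma \ref{est}, $v_t-\bar v_t$ is self-averaging. The averages $m^{-1}\sum_hT(T-h)^{-1}v_{t\pm h}$ are factorable, and so are those of $\bar v$.

Use the identity $v_tv_{t-h}-\bar v_t\bar v_{t-h}=(v_t-\bar v_t)v_{t-h}+\bar v_t(v_{t-h}-\bar v_{t-h})$. It shows that the products $v_tv_{t-h}$ contribute $m\tr\Pi+\mathfrak b_m+O_p(mT^{-\theta})$. By Lemma \ref{lln}, the products $\xi_tv_{t-h}$ and $v_t\xi_{t-h}$ contribute $O_p(mT^{-\theta})$.

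After (\ref{F}), the products $\xi_t\xi_{t-h}$ give sums $T^{-1}\sum_t(\eta_t)_{ij}Y_t$. Here $Y_t=\sum_{h\le m}\Phi_{t,h}(\eta_{t-h})_{kl}$, with bounded non-random $\Phi_{t,h}$. By (\ref{B}), $\|Y_t\|_{q/2}\le Cm^{1-\theta}$. Apply Lemma \ref{hyper}(a) with $r=v=q/2$, for which $1/s=1-\theta^2$. It gives $\|(\eta_t)_{ij}Y_t\|_s\le Cm^{1-\theta}$. By (\ref{B}) again, these sums are $O_p(m^{1-\theta}T^{-\theta^2})$.

Finally, $T^{-1}\sum|\bar v_t-\tr V_t|\to0$ uniformly in the bandwidths, and $\tr\Pi=\int(\tr V)^2$. So $\mathfrak b_m\to0$ for fixed $m$, by (\ref{shift}). \hfill$\square$

\pf{Theorem \ref{th1}} It suffices to prove both claims along any sequence $m\in(p,m_T]$. Passing to subsequences, we may assume that $m$ is constant or that $m\to\infty$.

The estimators in Section \ref{S4} are consistent. For $A$, $\int\Sigma$ and the ALS integrals, this follows from Lemmas \ref{key} and \ref{est} and the proof of the latter. For $\int\Sigma\otimes\Sigma$, the argument for (\ref{dist}) with $m=1$ allows us to replace $\hat u_t$ by $u_t$. We then replace $u_tu_t'$ by $\Sigma_t$, using Lemma \ref{hyper}(a) and (\ref{B}). Lemma \ref{lln} and (\ref{shift}) deal with the remaining factor.

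Let $m$ be constant. Propositions \ref{p1}(i) and \ref{p2} give $Q_m^*\Rightarrow\mathcal U_m-m\tr\Pi$. Since $m>p$, there is $x\ne0$ with $L_m'x=0$, and then $x'\Delta_mx=x'(I_m\otimes\Pi)x>0$. So the distribution function of $\mathcal U_m$ is continuous, and strictly increasing on $(0,\infty)$. Both claims follow, by P\'olya's theorem and the convergence of quantiles.

Let $m\to\infty$. The matrix $\Delta_m-I_m\otimes\Pi$ has bounded rank and bounded norm, because $L(h)$ and $R(h)$ decay geometrically. Thus the $\delta_i$ are bounded, $\sum\delta_i=m\tr\Pi+O(1)$ and $2\sum\delta_i^2=\sigma_m^2+O(1)$. Lyapunov's theorem gives
\begin{equation}\label{Um}
(\mathcal U_m-m\tr\Pi)/\sigma_m\Rightarrow\mathcal N(0,1).
\end{equation}
With Proposition \ref{p1}(ii), this proves the first claim.

The powers of the estimated companion matrix obey a fixed geometric bound, with probability tending to one. So the same argument applies to $\hat\Delta_m-I_m\otimes\hat\Pi$. It shows that $\hat c_{m,\alpha}/\sigma_m$ tends in probability to the $(1-\alpha)$-quantile of $\mathcal N(0,1)$. This proves the second claim. \hfill$\square$

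\pf{Proposition \ref{sharp}} When $p=0$ we have $z=y$. For ALS, $M_tu_t=\eps_t$, so $V_t=I_d$ and $EY_{t,h,k}Y_{t,k,h}=d$. Formula (\ref{var}) holds for all $m\le T/2$, and it becomes
\[
E\mathcal P_T^2=2d^2m+4d\sum_{h,k\le m}\frac{T-h-k}{(T-h)(T-k)}+O(1).
\]
A Riemann sum gives $E\mathcal P_T^2/(2d^2m)\to\varsigma^2$. Now apply Lemma \ref{clt}(a) and (b). \hfill$\square$

\pf{Theorem \ref{th2}} Part (i) follows from Proposition \ref{p1}(i).

In (ii) we have $1/3\le\theta\le1/2$ and $m=o(T^{2\theta})$. Hence $mT^{-\theta}=o(\sqrt m)$. Also $m^{1/2-\theta}T^{-\theta^2}\to0$: this is clear if $\theta=1/2$, and otherwise the expression is $o(T^{\theta(1-3\theta)})$. So $Q_m=Q_m^*+m\tr\Pi+\mathfrak b_m+o_p(\sqrt m)$ by Proposition \ref{p2}. Proposition \ref{p1}(ii) gives the normal limit, and comparison with (\ref{Um}) gives the equivalence.

In (iii), bounded variation gives $\omega_T(j)\le C|j|/T$ and a Riemann sum error $O(1/T)$. For OLS, therefore, $\mathfrak b_m=O(m^2/T)=o(\sqrt m)$. Moreover $m=o(T^{2/3})$ implies $m=o(T^{2\theta})$.

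For ALS, $\sum_j|j|k_j(1)\le CN$, so $\beta_T=O(b_T)$ by (\ref{beta}). Hence $|\mathfrak b_m|\le Cmb_T=o(\sqrt m)$ for all admissible bandwidths. Moreover $mb_T^2\to0$ and B2(ii) imply $m=o(T^{2\theta})$. Now use (i), (ii) and the subsequence argument from the proof of Theorem \ref{th1}. \hfill$\square$

\section*{References}
\begin{description}
\item[]{\sc Box, G.E.P., and Pierce, D.A.} (1970) Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \textit{Journal of the American Statistical Association} 65, 1509-1526.
\item[]{\sc Burkholder, D.L.} (1988) Sharp inequalities for martingales and stochastic integrals. \textit{Ast\'erisque} 157-158, 75-94.
\item[]{\sc Chitturi, R.V.} (1974) Distribution of residual autocorrelations in multiple autoregressive schemes. \textit{Journal of the American Statistical Association} 69, 928-934.
\item[]{\sc Dalla, V., Giraitis, L., and Phillips, P.C.B.} (2022) Robust tests for white noise and cross-correlation. \textit{Econometric Theory} 38, 913-941.
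\item[]{\sc Duchesne, P., and Roy, R.} (2004) On consistent testing for serial correlation of unknown form in vector time series models. \textit{Journal of Multivariate Analysis} 89, 148-180.
\item[]{\sc Giraitis, L., Li, Y., and Phillips, P.C.B.} (2024) Robust inference on correlation under general heterogeneity. \textit{Journal of Econometrics} 240, 105691.
\item[]{\sc Hall, P., and Heyde, C.C.} (1980) \textit{Martingale Limit Theory and Its Application}. Academic Press, New York.
\item[]{\sc Hong, Y.} (1996) Consistent testing for serial correlation of unknown form. \textit{Econometrica} 64, 837-864.
\item[]{\sc Hong, Y., and Lee, Y.-J.} (2005) Generalized spectral tests for conditional mean models in time series with conditional heteroscedasticity of unknown form. \textit{Review of Economic Studies} 72, 499-541.
\item[]{\sc Hosking, J.R.M.} (1980) The multivariate portmanteau statistic. \textit{Journal of the American Statistical Association} 75, 602-608.
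\item[]{\sc Ljung, G.M., and Box, G.E.P.} (1978) On a measure of lack of fit in time series models. \textit{Biometrika} 65, 297-303.
\item[]{\sc Nourdin, I., Peccati, G., and Reinert, G.} (2010) Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. \textit{Annals of Probability} 38, 1947-1985.
\item[]{\sc Nualart, D., and Peccati, G.} (2005) Central limit theorems for sequences of multiple stochastic integrals. \textit{Annals of Probability} 33, 177-193.
\item[]{\sc Patilea, V., and Ra\"issi, H.} (2012) Adaptive estimation of vector autoregressive models with time-varying variance: application to testing linear causality in mean. \textit{Journal of Statistical Planning and Inference} 142, 2891-2912.
\item[]{\sc Patilea, V., and Ra\"issi, H.} (2013) Corrected portmanteau tests for VAR models with time-varying variance. \textit{Journal of Multivariate Analysis} 116, 190-207. Theorem numbers refer to arXiv:1105.3638.
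\item[]{\sc Patilea, V., and Ra\"issi, H.} (2014) Testing second-order dynamics for autoregressive processes in presence of time-varying variance. \textit{Journal of the American Statistical Association} 109, 1099-1111.
\item[]{\sc Rotar', V.I.} (1979) Limit theorems for polylinear forms. \textit{Journal of Multivariate Analysis} 9, 511-530.
\item[]{\sc Sensier, M., and van Dijk, D.} (2004) Testing for volatility changes in U.S. macroeconomic time series. \textit{Review of Economics and Statistics} 86, 833-839.
\item[]{\sc Shao, X.} (2011) Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. \textit{Econometric Theory} 27, 312-343.
\item[]{\sc Xiao, H., and Wu, W.B.} (2014) Portmanteau test and simultaneous inference for serial covariances. \textit{Statistica Sinica} 24, 577-599.
\item[]{\sc Xu, K.L., and Phillips, P.C.B.} (2008) Adaptive estimation of autoregressive models with time-varying variances. \textit{Journal of Econometrics} 142, 265-280.
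\item[]{\sc Zhu, K.} (2019) Statistical inference for autoregressive models under heteroscedasticity of unknown form. \textit{Annals of Statistics} 47, 3185-3215.
\end{description}

\end{document}
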